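\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wstar}{w_\star}

\title{An Elementary Analysis of Median-Based\\ Least Squares Regression with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsu and Sabato proved that a median rule applied to independent least squares
fits attains an excess loss logarithmic in $1/\delta$, with probability
$1-\delta$, once the sample size is of order $d\log(1/\delta)$. Covariates and
noise may both be heavy-tailed. Their proof depends on the two-sided covariance
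estimation theorem of Srivastava and Vershynin. We give a short proof for the
same estimator, under a weaker assumption, using only the inequalities of Markov
and Hoeffding. The upper half of the covariance theorem turns out to be
unnecessary, and the lower half follows from a union bound over vertices of
polytopes.
\end{abstract}

\section{Introduction}

When data have few finite moments, the deviations of an empirical average at
confidence $1-\delta$ can be polynomial in $1/\delta$ \citep{Catoni12}. Ordinary
least squares inherits this defect, so a logarithmic dependence calls for a
different estimator \citep{AC11}.

\citet{HS16} proposed a particularly simple one, building on an idea of
\citet{NY83}. It fits least squares on each of about $\log(1/\delta)$ disjoint
groups of examples, and keeps the fit whose median distance from the other fits
is smallest. The relevant distance depends on the unknown covariance, so each
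group measures distances with its own empirical covariance. Their main theorem
says that $O(d)$ examples per group are enough, even for heavy-tailed covariates
in $\R^d$. The hard step of the proof is imported from \citet{SV13}, who show
that such a group approximates the covariance from above and from below in all
directions at once.

This work replaces that step, and the selection argument built on it, with two
short lemmas. The first shows that the median rule needs no uniform upper bound.
A group is only asked to measure the errors of the fits. The errors of the other
fits are independent of it, so Markov's inequality applies to them, and its own
error is controlled by the normal equations. The second lemma supplies the
uniform lower bound. Any direction can be moved to a vertex of a polytope without
much increase in its truncated empirical second moment. A vertex is determined by
$d$ examples, and can be tested on the remaining ones. Bounds of this second kind
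are known, and only the proof is claimed as new. Section~\ref{sec:compare}
compares both lemmas with earlier arguments.

\section{Overview of Main Results}

We fix notation and then state the guarantee to be proved.

\subsection{Preliminaries}

Write $[k]:=\{1,\dots,k\}$. Let $(X,Y)\in\R^d\times\R$ have finite second
moments, with $\Sigma:=\E[XX^\top]$ nonsingular. The squared loss
$L(w):=\frac12\E(X^\top w-Y)^2$ has a minimizer $\wstar$, with value $L_\star$,
and
\begin{equation}\label{eq:basic}
\E[X(Y-X^\top\wstar)]=0,
\qquad
L(w)-L_\star=\tfrac12\norm{\Sigma^{1/2}(w-\wstar)}_2^2 .
\end{equation}
No linear model is assumed. The response enters the bounds through
\[
\sigma^2:=\E\norm{\Sigma^{-1/2}X(X^\top\wstar-Y)}_2^2 ,
\]
which we take to be finite.

A \emph{median} of a finite list is a number such that at least half of the
entries are no larger and at least half are no smaller. An interval that contains
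more than half of the entries therefore contains every median.

Besides Markov's inequality, we use the inequality of \citet{Hoeffding63}: if $V$
is a sum of at most $N$ independent random variables with values in $[0,b]$, then
\[
\Pr[V\le \E V-t]\le \exp\bigl(-2t^2/(Nb^2)\bigr)\qquad\text{for all } t\ge0 .
\]

\subsection{The Regression Guarantee}

Hsu and Sabato make the following assumption on the covariates.

\begin{condition}[\citealp{SV13}]\label{cond:sv}
For some $c,\eta>0$, every orthogonal projection $\Pi$ of $\R^d$ satisfies
$\Pr[\norm{\Pi\Sigma^{-1/2}X}_2^2>t]\le ct^{-1-\eta}$ whenever
$t>c\cdot\operatorname{rank}(\Pi)$.
\end{condition}

\begin{theorem}[{\citealp[Sections 2.4 and 5.1]{HS16}}]\label{thm:hs}
Assume Condition~\ref{cond:sv}. Given $n\ge C_1d\log(1/\delta)$ independent
examples, Algorithm~\ref{alg:reg} returns $\hat w$ such that, with probability at
least $1-\delta$,
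\[
L(\hat w)\le L_\star+C_2\,\frac{\sigma^2\log(1/\delta)}{n}.
\]
Here $C_1$ depends only on $c$ and $\eta$, and $C_2$ is universal.
\end{theorem}

Throughout we take $\delta\le1/2$.\footnote{For larger $\delta$, use the result
at $\delta=1/2$. This amounts to reading $\log(1/\delta)$ as $\log(2/\delta)$,
which is the form the original proof gives. Some such reading is needed, since
otherwise $\delta$ near $1$ would allow $n<d$.} A more general statement with
explicit constants is given as Theorem~\ref{thm:main}.

\section{The Core Techniques}\label{sec:core}

This section proves the two lemmas. Neither depends on the other.

\subsection{Selection with One-Sided Distance Estimates}

Let $\wstar$ be a point in a space with norm $\norm{\cdot}$, and let $k\ge2$.
Suppose we have independent pairs $(w_j,\norm{\cdot}_j)$, $j\in[k]$, each
consisting of a random point and a random seminorm. The two members of a pair may
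be dependent. Let
\begin{equation}\label{eq:rule}
r_i:=\operatorname{median}\bigl\{\norm{w_i-w_j}_j^2 : j\in[k]\setminus\{i\}\bigr\},
\end{equation}
and let $\hat w$ be any $w_i$ with the smallest $r_i$. Given $\rho\ge0$, call $j$
\emph{good} if
\[
\norm{w_j-\wstar}_j\le\rho
\qquad\text{and}\qquad
\norm{v}_j\ge\tfrac14\norm{v}\ \text{ for all } v .
\]

\begin{lemma}\label{lem:select}
Suppose that each $j$ is good with probability at least $13/16$, and that
$\E\norm{v}_j^2\le\norm{v}^2$ for each fixed $v$. Then
$\norm{\hat w-\wstar}\le72\rho$ with probability at least $1-ke^{-(k-1)/8}$.
\end{lemma}

\begin{proof}
Put $\Delta_i:=\norm{w_i-\wstar}$. Call $j\ne i$ \emph{reliable for $i$} if $j$
is good and $\norm{w_i-\wstar}_j\le4\Delta_i$. Conditionally on $w_i$, these
$k-1$ events are independent, and by Markov's inequality each has probability at
least $\frac{13}{16}-\frac1{16}=\frac34$. By Hoeffding's inequality and a union
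bound over $i$, with probability at least $1-ke^{-(k-1)/8}$ every $i$ has more
than $(k-1)/2$ reliable indices. Assume this event.

If $j$ is reliable for $i$, then $\norm{w_i-\wstar}_j$ lies in
$[\Delta_i/4,\,4\Delta_i]$, and by the triangle inequality it differs from
$\norm{w_i-w_j}_j$ by at most $\rho$. Reliable indices form a majority, so
\[
\Delta_i/4-\rho\ \le\ \sqrt{r_i}\ \le\ 4\Delta_i+\rho
\qquad\text{for every } i\in[k].
\]
Some $j$ is good. It has $\Delta_j\le4\rho$, and hence $\sqrt{r_j}\le17\rho$. The
selected index $i$ therefore satisfies $\Delta_i/4-\rho\le17\rho$.
\end{proof}

\subsection{A Lower Bound on Empirical Second Moments}

For $T\ge1$, define $c_T:=200\,T^2\ln(30T)$.

\begin{lemma}\label{lem:vertex}
Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\R^d$ such that
$\E\min\{(X^\top v)^2,T\}\ge\frac12$ for every unit vector $v$. If $m\ge c_Td$,
then with probability at least $7/8$,
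\[
\frac1m\sum_{i=1}^m(X_i^\top v)^2\ge\frac1{16}
\qquad\text{for every unit vector } v .
\]
\end{lemma}

\begin{proof}
Let $F(\theta):=\sum_{i=1}^m\min\{(X_i^\top\theta)^2,T\}$. Consider the following
list of linear equations in $\theta\in\R^d$:
\[
\theta_l=\pm1\quad(l\in[d]),
\qquad\quad
X_i^\top\theta=\pm\sqrt t\quad
\bigl(i\in[m],\ t\in\{\tfrac1{16},\tfrac2{16},\dots\},\ t\le T\bigr).
\]
The list has at most $2d+32Tm\le33Tm$ entries. Call $\theta$ a \emph{corner} if
$\norm{\theta}_2\ge1$ and $\theta$ is the unique solution of some $d$ of them.

We first show that $F$ is large at all corners. Fix $d$ positions in the list.
They involve at most $d$ of the $X_i$; condition on those vectors. If the
equations determine a corner $\theta$, then the other terms of $F(\theta)$ are
independent, lie in $[0,T]$, and have total mean at least $(m-d)/2\ge m/4$. By
Hoeffding's inequality, $F(\theta)<m/8$ has probability at most
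$e^{-m/(32T^2)}$. There are at most $(33eTm/d)^d\le(90Tm/d)^d$ choices of
positions. Put $y:=m/(32T^2d)\ge6\ln(30T)$. Since $y\le e^{y/2}$, every corner
has $F\ge m/8$ except with probability at most
\[
\bigl(2880\,T^3ye^{-y}\bigr)^d\le\bigl(2880\,T^3e^{-y/2}\bigr)^d\le\tfrac18 .
\]

Now suppose every corner has $F\ge m/8$, and take any unit vector $v$. Let $t_i$
be the least multiple of $\frac1{16}$ exceeding $(X_i^\top v)^2$. The polytope
\[
\bigl\{\theta\in[-1,1]^d:\ |X_i^\top\theta|\le\sqrt{t_i}
\ \text{ for all $i$ with } t_i\le T\bigr\}
\]
contains $v$. A norm attains its maximum over a polytope at a vertex, so some
vertex $\theta$ has $\norm{\theta}_2\ge1$. At a vertex, $d$ linearly independent
constraints hold with equality, so $\theta$ is a corner. Also,
$\min\{(X_i^\top\theta)^2,T\}\le t_i$ for every $i$, whether or not $t_i\le T$.
Thus
\[
\frac m8\le F(\theta)\le\sum_{i=1}^m t_i
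\le\sum_{i=1}^m(X_i^\top v)^2+\frac m{16}. \qedhere
\]
\end{proof}

\section{Least Squares Linear Regression}\label{sec:regression}

Algorithm~\ref{alg:reg} is Algorithm~4 of \citet{HS16} without regularization,
which is the case covered by their theorem. The universal constant $C$ may be any
fixed number that is at least $82$.

\begin{algorithm}[ht]
\caption{Median selection among least squares fits \citep{HS16}}
\label{alg:reg}
\begin{algorithmic}[1]
\STATE Put $k:=\lceil C\ln(1/\delta)\rceil$ and $m:=\lfloor n/k\rfloor$. Form
disjoint groups $S_1,\dots,S_k$ of $m$ examples each.
\STATE Using $S_j$ alone, compute a least squares solution $w_j$ and the matrix
$\Sigma_j:=\frac1m\sum_{(x,y)\in S_j}xx^\top$.
\STATE Compute $r_i:=\operatorname{median}
\{(w_i-w_j)^\top\Sigma_j(w_i-w_j):j\ne i\}$ for each $i\in[k]$.
\STATE Output a fit $\hat w:=w_i$ with the smallest $r_i$.
\end{algorithmic}
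\end{algorithm}

\subsection{Results}

The analysis needs only an assumption on one-dimensional marginals.

\begin{condition}\label{cond:trunc}
For some $T\ge1$, every unit vector $v$ satisfies
$\E\min\{(v^\top\Sigma^{-1/2}X)^2,T\}\ge\frac12$.
\end{condition}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:trunc}, and let $k=\lceil C\ln(1/\delta)\rceil$. If
$n\ge k\lceil c_Td\rceil$, then with probability at least $1-\delta$ the output
of Algorithm~\ref{alg:reg} satisfies
\[
L(\hat w)\le L_\star+1152^2\,\frac{\sigma^2k}{n}.
\]
\end{theorem}

As in the original analysis, the tails of the covariates affect the required
sample size but not the constant in front of $\sigma^2$. We have not tried to
make the constants small. The multiplicative form of the guarantee follows as in
\citet{HS16}. If $\E\norm{\Sigma^{-1/2}X}_2^4=O(d^2)$ and
$\E(X^\top\wstar-Y)^4=O(L_\star^2)$, then $\sigma^2=O(dL_\star)$ by the
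Cauchy--Schwarz inequality, and so
\[
L(\hat w)\le\Bigl(1+O\Bigl(\frac{d\log(1/\delta)}n\Bigr)\Bigr)L_\star .
\]

\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $X$ by $\Sigma^{-1/2}X$ and each $w$ by $\Sigma^{1/2}w$ changes neither
the losses, nor $\sigma$, nor the $r_i$. So assume $\Sigma=I$. We apply
Lemma~\ref{lem:select} with the Euclidean norm, the seminorms
$\norm{v}_j:=(v^\top\Sigma_jv)^{1/2}$, and $\rho:=16\sigma/\sqrt m$. The pairs
$(w_j,\norm{\cdot}_j)$ are independent, and $\E\norm{v}_j^2=\norm{v}_2^2$.

Fix $j$ and put $u:=w_j-\wstar$. The normal equations on $S_j$ read
\[
\Sigma_ju=g,\qquad\text{where } g:=\frac1m\sum_{(x,y)\in S_j}x\,(y-x^\top\wstar).
\]
The summands are independent and, by \eqref{eq:basic}, centered, so
$\E\norm{g}_2^2=\sigma^2/m$. By Markov's inequality, $\norm{g}_2\le\rho/4$ with
probability at least $15/16$. By Lemma~\ref{lem:vertex},
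$\norm{v}_j\ge\norm{v}_2/4$ for all $v$ with probability at least $7/8$. When
both events occur,
\[
\norm{u}_j^2=u^\top g\le\tfrac{\rho}{4}\norm{u}_2\le\rho\norm{u}_j .
\]
Hence $j$ is good with probability at least $13/16$.

Lemma~\ref{lem:select}, \eqref{eq:basic} and $m\ge n/(2k)$ now give
$L(\hat w)-L_\star\le\frac12(72\rho)^2\le1152^2\sigma^2k/n$. The failure
probability is at most $ke^{-(k-1)/8}\le16e^{-(k-1)/16}\le\delta$, because
$k\ge82\ln(1/\delta)\ge1+16\ln(16/\delta)$ for $\delta\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Let $T:=\max\{1,c,(2c/\eta)^{1/\eta}\}$. For a unit vector $v$, the variable
$\xi:=v^\top\Sigma^{-1/2}X$ has $\E\xi^2=1$. Condition~\ref{cond:sv} with
$\Pi=vv^\top$ gives
\[
\E\min\{\xi^2,T\}=1-\int_T^\infty\Pr[\xi^2>t]\,dt
\ge1-\frac{c}{\eta T^\eta}\ge\frac12 .
\]
So Condition~\ref{cond:trunc} holds, and Theorem~\ref{thm:main} applies with
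$k=O(\log(1/\delta))$.
\end{proof}

\begin{remark}[The uniform upper bound can fail]
By the same computation, a bound on any moment of $\xi$ of order above two,
uniform in $v$, implies Condition~\ref{cond:trunc}. For example, let $X=Gs$,
where $s$ is uniform on $\{-1,1\}^d$ and $G$ is an independent standard normal
scalar. Then $\Sigma=I$ and $\E\xi^4\le9$, so Theorem~\ref{thm:main} applies with
a universal $T$. Yet the largest eigenvalue of $\Sigma_j$ is at least
$(d/m)\max_{i\le m}G_i^2$, which tends to infinity in probability when
$d\to\infty$ with $m=\Theta(d)$. Two-sided covariance estimation is therefore not
available at this sample size.
\end{remark}

\section{Other Applications}

Lemma~\ref{lem:select} also recovers, up to constants, the bound of
\citet[Section 4]{HS16} for smooth and strongly convex losses on a Banach space.
We include it for completeness; the estimate for a single group is theirs.

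Let $\ell(z,\cdot)\ge0$ be $\beta$-smooth, let $L=\E\,\ell(Z,\cdot)$ be
$\bar\beta$-smooth with minimizer $\wstar$, and let $\frac12\norm{\cdot}_*^2$ be
$\gamma$-smooth. Let $w_j$ minimize the empirical loss $L_j$ on $S_j$, and put
$g:=\nabla L_j(\wstar)$, an average of $m$ independent centered gradients. Assume
$m$ is large enough that, with probability at least $5/6$,
\[
L_j(w)\ge L_j(\wstar)+\langle g,w-\wstar\rangle+\tfrac\alpha2\norm{w-\wstar}^2
\qquad\text{for all } w .
\]
On this event $\norm{w_j-\wstar}\le2\norm{g}_*/\alpha$. The quadratic upper bound
on $\ell$ given by smoothness is nonnegative, which forces
$\norm{\nabla\ell}_*^2\le2\beta\ell$. Applying $\gamma$-smoothness to one summand
at a time then gives $\E\norm{g}_*^2\le2\beta\gamma L_\star/m$.

Take $\norm{\cdot}_j:=\norm{\cdot}$ and
$\rho^2:=384\beta\gamma L_\star/(\alpha^2m)$. By Markov's inequality each $j$ is
good with probability at least $\frac56-\frac1{48}=\frac{13}{16}$. With $k$ as
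before, rule \eqref{eq:rule} gives, with probability at least $1-\delta$,
\[
L(\hat w)\le L_\star+\frac{\bar\beta}2(72\rho)^2
=\Bigl(1+O\Bigl(\frac{\beta\bar\beta\gamma\log(1/\delta)}{n\alpha^2}\Bigr)\Bigr)L_\star .
\]

\section{A Comparison of Proof Methods}\label{sec:compare}

\subsection{The Selection Step}

The estimator, and the plan of boosting a constant-probability guarantee by a
median, are due to \citet{HS16}. Their Assumption~3 asks each group to estimate
all distances from its fit within a factor of two, on both sides. They verify it
with the theorem of \citet{SV13}, whose proof tracks both ends of the spectrum by
barrier potentials through a sequence of rank-one updates. Later two-sided
theorems for heavy tails also have substantial proofs \citep{Tikhomirov18,AZ22}.
The shorter arguments discussed below control only the lower end, so they cannot
verify that assumption.

Lemma~\ref{lem:select} removes the assumption, and shows directly that
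$\sqrt{r_i}$ is comparable to the true error of $w_i$, up to an additive $\rho$.
It rests on the familiar hold-out principle of testing a candidate on independent
data; see \citet{TLSJ26} for a recent use with separate validation groups. Here
the groups validate one another. The bound for a single least squares fit in
terms of $g$ and the smallest eigenvalue is standard
\citep{HS16,Oliveira16,LM16}.

\subsection{The Smallest Eigenvalue}

That the smallest eigenvalue needs weaker assumptions than the largest was
recognized by \citet{SV13}, \citet{KM15} and \citet{Oliveira16}. Koltchinskii and
Mendelson use symmetrization and contraction, or uniform deviation bounds for VC
classes. Oliveira and \citet{Mourtada22} use PAC-Bayesian smoothing.
\citet{Yaskov14} uses the barrier method. The truncated moment in
Condition~\ref{cond:trunc}, and the integral that bounds it, appear in his paper.
These works give sharper estimates than Lemma~\ref{lem:vertex}, but the
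regression theorem needs only a constant.

The proof of Lemma~\ref{lem:vertex} uses a single finite union bound in place of
those tools. Describing an object by a few examples and testing it on the rest is
the sample compression argument of \citet{LW86}; similar counting is used for
random convex programs with discarded constraints \citep{CG11}. We are not aware
of an earlier application to the smallest eigenvalue.

\subsection{Other Estimators}

Under their own assumptions on noise and covariates, tournament and min-max
procedures improve the product $d\log(1/\delta)$ to the sum $d+\log(1/\delta)$
\citep{LugosiM20,LL20,EME24}. See \citet{Mendelson26} for recent work on general
classes. These results concern different procedures and are proved with
empirical process theory. We do not claim the additive rate for
Algorithm~\ref{alg:reg}.

\section{Conclusion}

The regression theorem of Hsu and Sabato needs just one statement that is uniform
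over directions, a lower bound on the empirical second moment. It suffices to
check that bound at finitely many points, each determined by at most $d$
examples. The resulting proof is elementary, and it extends the theorem to
covariates whose empirical covariance has no dimension-free upper bound at the
sample sizes in question.

\begin{thebibliography}{99}

\bibitem[Abdalla and Zhivotovskiy(2022)]{AZ22}
P.~Abdalla and N.~Zhivotovskiy.
Covariance estimation: optimal dimension-free guarantees for adversarial
corruption and heavy tails. arXiv:2205.08494, 2022.

\bibitem[Audibert and Catoni(2011)]{AC11}
J.-Y. Audibert and O.~Catoni.
Robust linear least squares regression.
\emph{Ann. Statist.}, 39(5):2766--2794, 2011.

\bibitem[Campi and Garatti(2011)]{CG11}
M.~C. Campi and S.~Garatti.
A sampling-and-discarding approach to chance-constrained optimization:
feasibility and optimality.
\emph{J. Optim. Theory Appl.}, 148(2):257--280, 2011.

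\bibitem[Catoni(2012)]{Catoni12}
O.~Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48(4):1148--1185, 2012.

\bibitem[El~Hanchi et~al.(2024)]{EME24}
A.~El~Hanchi, C.~J. Maddison, and M.~A. Erdogdu.
Minimax linear regression under the quantile risk.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Hoeffding(1963)]{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem[Hsu and Sabato(2016)]{HS16}
D.~Hsu and S.~Sabato.
Loss minimization and parameter estimation with heavy tails.
\emph{J. Mach. Learn. Res.}, 17(18):1--40, 2016. arXiv:1307.1827.

\bibitem[Koltchinskii and Mendelson(2015)]{KM15}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
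\emph{Int. Math. Res. Not.}, 2015. arXiv:1312.3580.

\bibitem[Lecu\'e and Lerasle(2020)]{LL20}
G.~Lecu\'e and M.~Lerasle.
Robust machine learning by median-of-means: theory and practice.
\emph{Ann. Statist.}, 48(2), 2020. arXiv:1711.10306.

\bibitem[Lecu\'e and Mendelson(2016)]{LM16}
G.~Lecu\'e and S.~Mendelson.
Performance of empirical risk minimization in linear aggregation.
\emph{Bernoulli}, 22(3), 2016.

\bibitem[Littlestone and Warmuth(1986)]{LW86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

\bibitem[Lugosi and Mendelson(2020)]{LugosiM20}
G.~Lugosi and S.~Mendelson.
Risk minimization by median-of-means tournaments.
\emph{J. Eur. Math. Soc.}, 22(3):925--965, 2020.

\bibitem[Mendelson(2026)]{Mendelson26}
S.~Mendelson.
An (almost) optimal learning procedure in heavy-tailed problems.
arXiv:2612.42400, 2026.

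\bibitem[Mourtada(2022)]{Mourtada22}
J.~Mourtada.
Exact minimax risk for linear least squares, and the lower tail of sample
covariance matrices.
\emph{Ann. Statist.}, 50(4), 2022. arXiv:1912.10754.

\bibitem[Nemirovsky and Yudin(1983)]{NY83}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Oliveira(2016)]{Oliveira16}
R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least
squares.
\emph{Probab. Theory Related Fields}, 166, 2016. arXiv:1312.2903.

\bibitem[Srivastava and Vershynin(2013)]{SV13}
N.~Srivastava and R.~Vershynin.
Covariance estimation for distributions with $2+\varepsilon$ moments.
\emph{Ann. Probab.}, 41:3081--3111, 2013.

\bibitem[Tajdini et~al.(2026)]{TLSJ26}
A.~Tajdini, J.~C.~H. Lee, J.~Scarlett, and K.~Jamieson.
Optimal linear regression without a variance. arXiv:2611.27983, 2026.

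\bibitem[Tikhomirov(2018)]{Tikhomirov18}
K.~Tikhomirov.
Sample covariance matrices of heavy-tailed distributions.
\emph{Int. Math. Res. Not.}, 2018. arXiv:1606.03557.

\bibitem[Yaskov(2014)]{Yaskov14}
P.~Yaskov.
Lower bounds on the smallest eigenvalue of a sample covariance matrix.
\emph{Electron. Commun. Probab.}, 19, 2014. arXiv:1409.6188.

\end{thebibliography}

\end{document}
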